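# Exact Reverse Differentiation at the Equilibrium of Predictive Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by letting its neurons relax on a sum of squared prediction errors and then updating every weight locally. This algorithm, inference learning (IL), approaches backpropagation (BP) in several limits. Known exact results change the algorithm: they time the weight updates, freeze the forward pass, or add dual variables. We show that the algorithm needs no change. On any compact set of inputs and targets, every smooth computational graph has an equivalent graph of linear size whose PC energy has a single stationary point. There, the energy is half the loss, and the IL update is exactly a BP update. Inference converges to this point geometrically from every initial state, in any order of updates, and under arbitrary delays. The new graph is obtained by adding neurons that are silent in the forward pass and extending each elementary function by an explicit formula. The construction also gives exact implicit differentiation on contractive graphs with cycles. Conversely, we prove that no graph containing a standard trainable neuron is exact, whatever vertices are added to it, and that neither smoothness nor compactness can be dropped.

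## 1 Introduction

Neural networks are trained by reverse differentiation on computational graphs, known as *backpropagation* (BP). BP stores a forward pass and then visits the vertices in a prescribed order. Cortical circuits have no evident mechanism for either step. This has motivated a long search for networks that find the same gradients by settling to a state of low energy.

A leading candidate is *predictive coding* (PC) (Rao and Ballard 1999). Its standard learning algorithm, *inference learning* (IL), clamps the output to the target, lets the neurons descend a sum of squared prediction errors, and updates the weights at equilibrium. IL is local and needs no clock, but it is only known to approximate BP (Whittington and Bogacz 2017). *Zero-divergence inference learning* (Z-IL) is exact (Song et al. 2020). However, it must start from the forward pass, take synchronous steps of size one, and update each weight at one specific step.

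Salvatori et al. (2022) extended Z-IL to all computational graphs. They insert identity vertices, which preserve the function and make error signals arrive together, and they conclude that PC and BP differ mainly in the synchronization of errors. This leaves a gap: the exact algorithm depends on precise timing, and the autonomous one is inexact.

The same paper observes that IL, unlike BP, depends on how a function is decomposed into a graph. In this work, we use this freedom to close the gap. We show that every smooth graph can be rewritten, with constant-factor overhead in size, so that IL itself is BP. Our contributions are as follows.

- We prove that IL is not exact on any graph containing a standard trainable neuron, even up to the length of the update. Identity vertices, precisions, and extra layers do not help (Theorem 1).
- We introduce *balanced* graphs, on which the PC energy has an explicit stationary point that carries the errors of BP (Theorem 2).
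- We show that this point can be made the only equilibrium, and globally attracting under totally asynchronous updates (Theorem 3). This removes all three conditions of Z-IL while keeping the quadratic energy, the clamped output, and both update rules of IL.
- We extend exactness to arbitrary smooth objectives (Corollary 4) and to contractive graphs with cycles, which cannot be levelled (Theorem 5).
- We prove a lower bound that accounts for the assumptions of the construction (Theorem 6).

## 2 Computational Graphs

A *computational graph* $G$ is a finite directed graph, acyclic unless stated otherwise. Its size $|G|$ is the number of vertices plus the number of edges. The *leaves* hold a vector $z$ of parameters and data. Every *internal* vertex $i$ has a real elementary function $g_i$ of its children, with partial derivatives $\partial_j g_i$. We allow constant functions, which need no children.

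Internal vertices without parents are *outputs*, and the others are *hidden*. We write $P(j)$ for the parents of $j$, and $H(i)$ for the hidden children of $i$. The forward pass assigns a value $a_i$ to each vertex, and $\mathcal G(z)$ is the vector of output values. Two graphs are *equivalent* if they have the same leaves and compute the same function.

### 2.1 BP on Computational Graphs

Given a target $y$, the loss is $E=\frac12|\mathcal G(z)-y|^2$. For outputs $o$, hidden vertices $j$, and leaves $k$, BP computes

$$
\delta_o=a_o-y_o,\qquad \delta_j=\sum_{i\in P(j)}\delta_i\,\partial_jg_i(a),\qquad \frac{\partial E}{\partial z_k}=\sum_{i\in P(k)}\delta_i\,\partial_kg_i(a). \tag{1}
$$

Its update is $\Delta z=-\alpha\nabla_zE$.

### 2.2 IL on Computational Graphs

Every vertex has a value node $x_i$. Leaves are fixed to $z$, outputs are clamped to $y$, and the remaining nodes are *free*. Predictions, errors, and energy are

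$$
\mu_i=g_i(x),\qquad \varepsilon_i=\mu_i-x_i,\qquad F=\tfrac12\sum_{i\text{ internal}}\varepsilon_i^2 .
$$

**Inference:** Each free node repeatedly performs the local update

$$
x_v\leftarrow x_v-\gamma_v\frac{\partial F}{\partial x_v},\qquad \frac{\partial F}{\partial x_v}=-\varepsilon_v+\sum_{i\in P(v)}\varepsilon_i\frac{\partial\mu_i}{\partial x_v}. \tag{2}
$$

**Update of the leaf nodes:** At an equilibrium of (2), IL sets $\Delta z=-\alpha\nabla_zF$.

**Asynchrony:** We use the totally asynchronous model of Bertsekas and Tsitsiklis (1989). A node evaluates (2) with its own current value and possibly outdated values of the other nodes. Every node updates infinitely often, and values from any given time eventually cease to be read.

Put $T_0=0$. *Round* $k+1$ ends at the first time $T_{k+1}$ from which every value held was produced by an update that read only values from time $T_k$ or later. In synchronous inference, a round is one step.

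## 3 The Problem of Equilibrium

Consider $\mathcal G(z)=z_2z_1$, with one hidden vertex that predicts $z_1$. Then

$$
F=\tfrac12(z_1-x)^2+\tfrac12(z_2x-y)^2,\qquad \min_xF=\frac{E}{1+z_2^2}.
$$

IL descends this ratio rather than $E$, as Innocenti et al. (2024) showed for all deep linear networks. The denominator measures how easily the network yields to a force on its output, and we call it the *compliance*. IL can lower its energy by raising the compliance without improving its prediction.

One might hope to repair this by adding vertices around the existing neurons, as Salvatori et al. (2022) do for skip connections. This is impossible.

**Theorem 1.** *Let $G$ be any graph with one output and $C^2$ elementary functions. Suppose that some vertex computes $\psi(\theta f(x_j)+b,\dots)$, where $\psi,f$ are $C^2$, $j$ is hidden, and the leaves $\theta,b$ occur nowhere else. Let $z$ satisfy $f'(a_j)\,\partial\mathcal G/\partial b\neq0$. Then every neighbourhood of $(z,\mathcal G(z))$ contains a pair of leaf values and target for which the IL update, at the equilibrium near the forward pass, is not a scalar multiple of the BP update.*

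All proofs not given in the text are in the appendix.

### 3.1 Silent Vertices

A *silent vertex* is a free vertex whose elementary function is zero. It holds $0$ in the forward pass, and a value $n$ costs it the energy $n^2/2$. In the example, assume $|z_2|<1$, add one silent vertex, and let the output predict

$$
z_2x+\sqrt{1-z_2^2}\;n .
$$

The function $\mathcal G$ is unchanged. The compliance is now $1+z_2^2+(1-z_2^2)=2$, so $\min F=E/2$, and IL is exact.

General graphs present two further obstacles. Inference displaces the neurons, so nonlinear functions are differentiated at the wrong points. Also, the displacement of a vertex with several parents mixes their errors. We remove both obstacles with one more silent vertex per edge.

## 4 Balanced Computational Graphs

A *budget* consists of a number $\kappa_i>0$ for each internal vertex, equal to a common value $K$ on the outputs, and a number $\omega_{ij}>0$ for each $j\in H(i)$, such that

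$$
\sum_{i\in P(j)}\frac1{\omega_{ij}}<\frac1{\kappa_j},\qquad\quad \nu_i^2:=\kappa_i-1-\sum_{j\in H(i)}\omega_{ij}(\partial_jg_i)^2>0 . \tag{3}
$$

The first inequality is required for every hidden $j$. The second is required for every internal $i$ and all arguments of $g_i$, and defines a positive function $\nu_i$. If the first derivatives are bounded, a budget can be chosen vertex by vertex, from the leaves to the outputs.

For hidden $j$, define a matrix indexed by $P(j)$:

$$
M_j=\operatorname{diag}(\omega_{ij})_{i\in P(j)}-\kappa_j\mathbf 1\mathbf 1^{\top}.
$$

It is positive definite, by (3) and the Cauchy–Schwarz inequality.

> **Algorithm 1: Generating the balanced graph.**
>
> 1. Add a silent vertex $n_i$ for every internal vertex $i$, and a silent vertex $u_{ij}$ for every $j\in H(i)$. We use the same symbols for their values.
> 2. For hidden $j$, let $u_j=(u_{ij})_{i\in P(j)}$, and define the linear expressions
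> $$d_j=(d_{ij})_{i\in P(j)}=M_j^{-1/2}u_j,\qquad p_j=x_j-\kappa_j\sum_{i\in P(j)}d_{ij}.$$
> For a leaf $k$, put $p_k=z_k$.
> 3. Replace the elementary function of each original internal vertex $i$ by
> $$\mu_i=g_i(p)+\sum_{j\in H(i)}\omega_{ij}\,\partial_jg_i(p)\,d_{ij}+\nu_i(p)\,n_i . \tag{4}$$

The symbols $p$ and $d$ are abbreviations inside (4), not vertices. From now on, "hidden" refers only to the original hidden vertices.

When the silent vertices are zero, (4) reduces to $g_i(x)$, so the balanced graph is equivalent to $G$. If hidden vertices have at most two parents, its size is $O(|G|)$. Evaluating (4) then takes one evaluation of $g_i$ and its gradient, one square root, and a constant number of arithmetic operations per child.

**Theorem 2.** *Let $G$ have $C^2$ elementary functions and a budget. For all $z$ and $y$, the state $x^*$ given by*

$$
x_j^*=a_j-\frac{\kappa_j\delta_j}{K},\qquad d_{ij}^*=-\frac{\delta_i\,\partial_jg_i(a)}K,\qquad n_i^*=-\frac{\nu_i(a)\,\delta_i}K
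$$

*is a stationary point of the energy of the balanced graph. At this point, $\varepsilon_i=\delta_i/K$ for every original internal vertex, and*

$$
F=E/K,\qquad \nabla_zF=\nabla_zE/K .
$$

Nothing is assumed to be small here, and the hidden neurons do leave their forward values. The vertices $u_{ij}$ settle to the share of the displacement caused by each parent, so $p_j$ recovers the forward value without storing it. The vertex $n_i$ fills the compliance of $i$ up to the constant $\kappa_i$, which makes all second derivatives cancel.

For a linear neuron $\sum_j\theta_jx_j+b$, the presynaptic signal in (4) is $q_{ij}=p_j+\omega_{ij}d_{ij}$. The update at equilibrium is

$$
\Delta\theta_j=-\alpha\,(\varepsilon_iq_{ij}+\omega_{ij}\varepsilon_i^2\theta_j).
$$

This is the usual Hebbian product plus a decay term of the form introduced by Oja (1982).

## 5 IL for Balanced Computational Graphs

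It remains to make inference find $x^*$. For $B\ge2$, call a graph *$B$-regular* if:

- every vertex has at most $B$ children;
- every hidden vertex has at most two parents;
- every $g_i$ is $C^3$, with all partial derivatives of orders one to three bounded by $B$.

On a compact set of inputs, every $C^3$ graph is equivalent to a regular graph of linear size (Appendix B). Let $R\ge2$ bound the residual $\|\mathcal G(z)-y\|_\infty$. We make two adjustments, neither of which changes $\mathcal G$.

**Gains:** Before balancing, choose $c_j>0$ for each hidden vertex, with $c_j=1$ for leaves and outputs. Replace $g_i(x)$ by $c_i\,g_i((x_j/c_j)_j)$.

**Clipping:** Fix a smooth $\chi$ with $\chi(t)=t$ on $[-R,R]$, $|\chi|\le2R$, and $|\chi'|,|\chi''|\le1$. With $\nu_i^0=\sqrt{\kappa_i-1}$, replace (4) by

$$
\mu_i=g_i(p)+\sum_{j\in H(i)}\omega_{ij}\,\partial_jg_i(p)\,\chi(d_{ij})+\nu_i^0n_i+(\nu_i(p)-\nu_i^0)\,\chi(n_i). \tag{5}
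$$

If all $|d^*_{ij}|$ and $|n_i^*|$ are less than $R$, then (4) and (5) agree near $x^*$, so Theorem 2 still applies.

**Theorem 3 (Main theorem).** *Let $G$ be a computational graph with $C^3$ elementary functions, and let $Z$ be a compact set of pairs $(z,y)$. There is a graph $G'$ of size $O(|G|)$, equivalent to $G$ on $Z$, such that the following hold for every $(z,y)\in Z$.*

*(i) The energy of $G'$ has exactly one stationary point $x^*$. It is the global minimum, and $F(x^*)=E/2$.*

*(ii) At $x^*$, IL with learning rate $2\alpha$ makes exactly the update of BP with learning rate $\alpha$.*

*(iii) For every initial state $x^0$ and every asynchronous schedule with step sizes in $[\gamma,\frac12]$, where $\gamma>0$, the state after $k$ rounds satisfies*

$$
\|x-x^*\|_\infty\le\tfrac32\,(1-\gamma/4)^k\,\|x^0-x^*\|_\infty .
$$

A single graph serves all of $Z$. Hence, IL run to equilibrium reproduces every BP training trajectory that stays in $Z$.

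The rate in (iii) does not depend on the graph. If the regular version of $G$ has depth $D$, the proof shows that every partial derivative of the loss is obtained to accuracy $\eta$ within

$$
O\Big(\gamma^{-1}\big(D\log(BR)+\log(2+|G|\,\|x^0-x^*\|_\infty/\eta)\big)\Big) \tag{6}
$$

rounds. For constant $\gamma$, this matches the $D$ synchronous steps of Z-IL up to logarithmic terms.

The theorem is not restricted to the quadratic loss.

**Corollary 4.** *Let a scalar function $\mathcal L$ be computed by a graph $G$ with $C^3$ elementary functions, and fix a compact set of leaf values. There are a constant $c_0$ and a graph of size $O(|G|)$, with one output clamped to zero, such that on this set*

$$
\min F=\mathcal L+c_0,\qquad \nabla_zF(x^*)=\nabla\mathcal L .
$$

*The equilibrium is unique, and inference converges as in Theorem 3.*

*Proof.* Choose $c_0$ with $\mathcal L+c_0\ge1$ on the compact set. Apply Theorem 3 to $2\sqrt{\mathcal L+c_0}$ with $y=0$. ∎

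Thus, IL performs reverse differentiation of any smooth objective, including the cross-entropy.

### 5.1 Polynomial Gains and Cycles

The gains used for Theorem 3 grow geometrically with depth. When the sensitivities along paths are bounded, one common gain of polynomial size suffices, and the graph may have cycles.

Let $\Lambda$ be the matrix, indexed by hidden vertices, with $\Lambda_{ij}=\sup|\partial_jg_i|$ for $j\in H(i)$ and zeros elsewhere. We say that $G$ has *path bound* $A$ if $\sum_{k\ge0}\Lambda^k$ converges and has all row and column sums at most $A$. For example, a chain of $N$ functions that are 1-Lipschitz has path bound $N$.

With a finite path bound, the forward equations have a unique solution, even in the presence of cycles. Equations (1) are then those of implicit differentiation, or recurrent BP (Almeida 1987; Pineda 1987).

**Theorem 5.** *Let $G$ be $B$-regular, possibly with cycles, with $N$ internal vertices and path bound $A$. For every $R\ge2$, there are a budget with $K=2$, a common gain $c$ for the hidden vertices, and a number $T$, all bounded by a polynomial in $N,A,B,R$, with the following property. Whenever $\|\mathcal G(z)-y\|_\infty\le R$, the clipped balanced graph satisfies (i) and (ii) of Theorem 3, and every solution of $\dot x=-\nabla_xF$ satisfies*

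$$
|x(t)-x^*|\le Te^{-t/T}|x(0)-x^*| .
$$

### 5.2 Necessity of the Assumptions

Our results use smooth functions, bounded residuals, and gains. One inequality accounts for all three.

**Theorem 6.** *Take any graph with one output and arbitrary elementary functions. Suppose that a leaf $b$ enters only as a bias: each $\mu_v$ is $\beta_vb$ plus a term not involving $b$, for constants $\beta_v$. Put $\beta^2=\sum_v\beta_v^2$, and fix the other leaves. Suppose that, for each of the targets $y=\mathcal G(b_0)\pm R$, the difference $\inf_xF-E/K$ is constant for $b$ near $b_0$. Then*

$$
\mathcal G(b_0+h)+\mathcal G(b_0-h)-2\mathcal G(b_0)=O(h^2).
$$

*If $\mathcal G$ is twice differentiable at $b_0$, then*

$$
K\beta^2\ \ge\ \mathcal G'(b_0)^2+R\,|\mathcal G''(b_0)| .
$$

This has three consequences for graphs with additive biases.

- No graph is exact around a kink of $\mathcal G$ in a bias, such as those produced by ReLU. One can still smooth each ReLU on a small interval. Theorem 3 then gives the gradient of the original network wherever no preactivation lies in that interval.
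- No single graph is exact for all targets if $\mathcal G''\ne0$.
- For fixed $K$, the gain with which a bias enters must grow with the sensitivity of the output to it. In a chain of doublings, this sensitivity is exponential in the depth.

## 6 Related Work

The equilibrium update of IL approaches BP as the influence of the target vanishes (Whittington and Bogacz 2017), and when linear residual networks are much wider than deep (Innocenti, Achour, and Bogacz 2026). Contrastive Hebbian learning and equilibrium propagation have limits of the first kind (Xie and Seung 2003; Scellier and Bengio 2017). Millidge et al. (2023) describe two routes from energy-based models to BP: reading the first step of inference, or taking an infinitesimal limit. Balancing is a third route. Our gains resemble the precisions and weak feedback of these works, but they stay finite and serve only for uniqueness and convergence. Exactness comes from Theorem 2, which does not use them.

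Earlier exact methods alter the algorithm. Z-IL times its updates (Song et al. 2020; Salvatori et al. 2022). The fixed prediction assumption freezes the forward pass (Millidge, Tschantz, and Buckley 2022; Rosenbaum 2022). Seely and Gould (2026) add Lagrange multipliers and prove convergence for linear networks. Scurria (2026) uses saddle dynamics on a doubled state, and Laborieux and Zenke (2022) average over complex nudges. Zahid, Guo, and Fountas (2023) point out that variants of PC modified to match BP lose its variational interpretation. Ours keeps it: up to a constant, $F$ is still the negative log-density of a hierarchical Gaussian model on every acyclic graph.

The closest recent work is by Forasassi, Qi, and Salvatori (2026). They set precisions from path sums of Jacobian norms, much as we choose the budget in Theorem 5, and test asynchronous relaxation experimentally. Their TanPC is exact, but relaxes a linearized energy around a stored forward pass. Their online variant stores no forward pass, but has a bias that vanishes only with the nudge. Equation (4) also contains a tangent map, whose base point is recovered by the relaxation itself.

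Several of our ingredients have older counterparts. The term $\nu_i$ completes a contraction as in the dilation of Halmos (1950). The vertices $u_{ij}$ adapt the device of splitting a Gaussian variable into independent copies with auxiliary noise (e.g., Brennan, Bresler, and Huleihel 2018). Smooth exact penalty functions also use derivatives of constraints to avoid an infinite penalty (Fletcher 1970; Di Pillo and Grippo 1979), although they are not PC energies of equivalent graphs. The convergence proofs end with standard arguments of Bertsekas and Tsitsiklis (1989) and Polyak (1963). Theorem 6 rests on the classical semiconcavity of an infimum of quadratics.

## 7 Summary and Outlook

Whether IL equals BP is a property of the graph on which it runs. It fails on graphs that contain a standard trainable neuron, and it holds on a linear-size rewriting of every smooth graph. Exact gradients from PC therefore require no synchronization, stored forward pass, or vanishing teaching signal. In particular, neural activity can shift before plasticity while the resulting weight update is still exactly that of BP.

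The construction has costs. Balanced neurons are more complex than standard ones, and their transient dynamics use second derivatives. Equilibrium is approached geometrically rather than in finitely many steps. As in all of standard PC, feedback must match the forward connections. We have not run experiments, and we do not claim that cortical circuits are balanced. Whether a circuit can learn to balance itself through local plasticity is an open question.

## A Proof of Theorem 2

Put $e_i=\delta_i/K$, $m_{ij}=e_i\,\partial_jg_i(a)$, and $m_j=(m_{ij})_{i\in P(j)}$. By (1), $e_j=\sum_{i\in P(j)}m_{ij}$ for hidden $j$. The proposed state is

$$
x_i^*=a_i-\kappa_ie_i,\qquad d_j^*=-m_j,\qquad u_j^*=-M_j^{1/2}m_j,\qquad n_i^*=-\nu_i(a)\,e_i .
$$

The first formula also holds for the clamped outputs, because $a_o-Ke_o=y_o$. We divide the proof into four claims, all evaluated at this state.

**Claim 1:** $p=a$, and $\varepsilon_i=e_i$ for every original internal vertex.

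For hidden $j$, we have $p_j=a_j-\kappa_je_j+\kappa_j\sum_im_{ij}=a_j$. Hence, (3) and (4) give

$$
\mu_i=a_i-e_i\Big(\sum_{j\in H(i)}\omega_{ij}(\partial_jg_i)^2+\nu_i^2\Big)=a_i-(\kappa_i-1)e_i .
$$

Subtracting $x_i^*$ leaves $e_i$.

**Claim 2:** Regard (4) as a function of independent arguments $p,d,n_i$. Its derivative in $p_k$ is $\partial_kg_i(a)$, for every child $k$ of $i$ in $G$, hidden or leaf.

Substituting the values of $d^*$ and $n^*$, the derivative is

$$
\partial_kg_i+\sum_{j}\omega_{ij}(\partial_k\partial_jg_i)\,d^*_{ij}+(\partial_k\nu_i)\,n_i^*
=\partial_kg_i-\frac{e_i}2\,\partial_k\Big(\sum_j\omega_{ij}(\partial_jg_i)^2+\nu_i^2\Big).
$$

The last bracket is the constant $\kappa_i-1$, so its derivative vanishes.

**Claim 3:** The state is stationary, and $\nabla_zF=\nabla_zE/K$.

By Claims 1 and 2,

$$
\frac{\partial F}{\partial x_j}=-e_j+\sum_{i\in P(j)}m_{ij}=0,\qquad \frac{\partial F}{\partial n_i}=n_i^*+\nu_ie_i=0 .
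$$

For $i,l\in P(j)$, the total derivative of $\mu_i$ in $d_{lj}$, including the dependence through $p_j$, is $(\omega_{ij}\mathbf 1_{i=l}-\kappa_j)\,\partial_jg_i(a)$. Multiplying by $e_i$ and summing over $i$ gives $(M_jm_j)_l$. Therefore,

$$
\nabla_{u_j}F=u_j^*+M_j^{-1/2}M_jm_j=0 .
$$

For a leaf $k$, Claim 2 gives $\partial F/\partial z_k=\sum_{i\in P(k)}e_i\,\partial_kg_i(a)$. By (1), this is $K^{-1}\partial E/\partial z_k$.

**Claim 4:** $F=E/K$.

We have

$$
e_i^2+(n_i^*)^2=\kappa_ie_i^2-\sum_{j\in H(i)}\omega_{ij}m_{ij}^2,\qquad |u_j^*|^2=\sum_{i\in P(j)}\omega_{ij}m_{ij}^2-\kappa_je_j^2 .
$$

Sum the first identity over the original internal vertices and the second over the hidden ones. Only the output terms survive, so $2F=K\sum_oe_o^2=2E/K$. ∎

The proof uses only the forward equations and (1). It is therefore also valid on graphs with cycles.

## B Proof of the Main Theorem

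We first make $G$ regular. Feed the parents of each hidden vertex through a binary tree of identity vertices. This increases the size by a constant factor, and the depth by a factor logarithmic in the largest number of parents. Then multiply each $g_i$ by a smooth compactly supported cutoff that equals one near the arguments it receives on $Z$. Values and derivatives on $Z$ are unchanged, and the graph is $B$-regular for some $B$. Let $R\ge2$ bound the residuals on $Z$.

Let $\ell_j$ be the length of the longest path from a hidden vertex $j$ to an output, and choose the gains $c_j=\lambda^{-\ell_j}$. Below, $C$ denotes constants that are polynomial in $B,R$ and independent of $\lambda$ and $|G|$. We fix $\lambda\in(0,1)$ small enough for the finitely many conditions that follow, with $1/\lambda$ polynomial in $B,R$.

From now on, $g_i$ and $\delta_i$ refer to the rescaled graph. For $j\in H(i)$, we have $c_i/c_j\le\lambda$ and $c_j\ge1$. So all derivatives of $g_i$ of order at most three that involve a hidden argument are bounded by $B\lambda$.

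Take $\kappa_i=2$ and $\omega_{ij}=8$ throughout. The first condition in (3) holds because $2/8<1/2$. The second holds with $\nu_i^2\in[\frac12,1]$ once $8B^3\lambda^2\le\frac12$. Let $G'$ be the clipped balanced graph.

Since $2B\lambda\le1$, induction in (1) gives $|\delta_i|\le R$. Thus, $|d_{ij}^*|,|n_i^*|\le R/2$, and Theorem 2 applies with $K=2$. This gives a stationary point $x^*$ that satisfies (ii) and $F(x^*)=E/2$. Let $x$ denote the vector of all free nodes, and put $\Delta=x-x^*$.

**Claim 1:** For every $x$, we have $\nabla F(x)=S\Delta+\rho$ with $\|\rho\|_\infty\le C\lambda\|\Delta\|_\infty$. Here, $S$ is block diagonal. It has the block $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$ on each hidden pair $(x_j,n_j)$, the entry $2$ on each $n_o$, and the entry $1$ on each $u_{ij}$.

By (5), $\mu_i=n_i+\varphi_i$, where

$$
\varphi_i=g_i(p)+8\sum_j\partial_jg_i(p)\,\chi(d_{ij})+(\nu_i(p)-1)\,\chi(n_i).
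$$

For hidden $j$, each $p_j$ and $d_{ij}$ is a linear form in at most three free nodes, with coefficients bounded by an absolute constant. The function $\nu_i-1$ and its first two derivatives are at most $C\lambda$. Hence, all first and second derivatives of $\varphi_i$ in the free nodes are at most $C\lambda$, everywhere.

It follows that the Jacobian $\varepsilon'(x)$ differs entrywise by at most $C\lambda$ from the constant matrix $L$ obtained by deleting the $\varphi_i$. Direct multiplication gives $L^\top L=S$. Both $L$ and $\varepsilon'(x)$ are supported on a fixed pattern with at most $3B+2$ entries per row and three per column.

Now apply Lemma 7 below. Its first term is $S\Delta$, up to an error of $C\lambda\|\Delta\|_\infty$ in each coordinate. In its second term, the silent vertices contribute nothing, since their errors are linear. The other errors are at most $R$ at $x^*$ and have second derivatives at most $C\lambda$. This proves the claim.

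**Claim 2:** Let $\|\Delta\|=\max_v|\Delta_v|/w_v$, where $w_v=2$ for the nodes $n_i$ and $w_v=3$ otherwise. For all $x$, $v$, and $\gamma_v\in(0,\frac12]$,

$$
|x_v-\gamma_v\,\partial_vF(x)-x_v^*|\le w_v\,(1-\gamma_v/4)\,\|\Delta\| .
$$

On a hidden pair, we have

$$
|(1-\gamma_v)\Delta_{x_j}+\gamma_v\Delta_{n_j}|\le(3-\gamma_v)\|\Delta\|,\qquad |(1-2\gamma_v)\Delta_{n_j}+\gamma_v\Delta_{x_j}|\le(2-\gamma_v)\|\Delta\| .
$$

The scalar blocks of $S$ also satisfy the bound $(w_v-\gamma_v)\|\Delta\|$. For small $\lambda$, Claim 1 gives $|\rho_v|\le\|\Delta\|/4$. The total is at most $(w_v-\frac34\gamma_v)\|\Delta\|$, which suffices because $w_v\le3$.

**Claim 3:** Statements (i) and (iii) hold.

At any stationary point, Claim 2 gives $\|\Delta\|\le\frac78\|\Delta\|$, so $x^*$ is the only one. A bound on $F$ bounds every error and, by induction from the leaves, every value node. So $F$ attains its minimum, necessarily at $x^*$. This proves (i).

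For (iii), the ball $\{\|\Delta\|\le r\}$ is a product of intervals. A vector assembled from outdated states in this ball therefore lies in it too. By Claim 2, the trajectory never leaves the ball of radius $r_0=\|x^0-x^*\|$.

Suppose that it stays within radius $r_k$ from time $T_k$ on. Every value held from $T_{k+1}$ on was computed from such states, so the radius is then at most $(1-\gamma/4)r_k$. Statement (iii) follows from $2\|\Delta\|\le\|\Delta\|_\infty\le3\|\Delta\|$.

**Claim 4:** The bound (6) holds.

For a leaf $k$, we have $\partial F/\partial z_k=\sum_{i\in P(k)}\varepsilon_i\,\partial\mu_i/\partial z_k$. By (5), $\partial\mu_i/\partial z_k$ and its derivatives in the free nodes are at most $C\lambda^{-D}$. Also, $|\varepsilon_i(x)-\varepsilon_i(x^*)|\le C\|\Delta\|_\infty$ and $|\varepsilon_i(x^*)|\le R$. So $\partial F/\partial z_k$ is within $C|G|\lambda^{-D}\|\Delta\|_\infty$ of its value at $x^*$. Together with (iii), this gives (6). ∎

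**Lemma 7.** *Let $x^*$ be a stationary point of $F=\frac12|\varepsilon|^2$, where $\varepsilon$ is $C^1$. Let $\bar\varepsilon'$ be the average of the Jacobian on the segment from $x^*$ to $x$. Then*

$$
\nabla F(x)=\varepsilon'(x)^\top\bar\varepsilon'\,(x-x^*)+\big(\varepsilon'(x)-\varepsilon'(x^*)\big)^\top\varepsilon(x^*).
$$

*Proof.* Substitute $\varepsilon(x)=\varepsilon(x^*)+\bar\varepsilon'(x-x^*)$ into $\nabla F(x)=\varepsilon'(x)^\top\varepsilon(x)$, and subtract $\varepsilon'(x^*)^\top\varepsilon(x^*)=0$. ∎

## C Proof of Theorem 5

Here, $C$ denotes constants that are polynomial in $N,A,B,R$ and independent of the gain $c$. We take $c\ge1$ to be a sufficiently large such polynomial.

Let $\Lambda^+$ be obtained by adding $1/(2NA)$ to every entry of $\Lambda$. The added matrix has row and column sums at most $1/(2A)$. By a Neumann series, $\sum_k(\Lambda^+)^k$ converges, and its row sums $r_i$ and column sums $s_j$ lie in $[1,2A]$. They satisfy

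$$
r_i=1+\sum_j\Lambda^+_{ij}r_j,\qquad s_j=1+\sum_i\Lambda^+_{ij}s_i .
$$

The first identity shows that the forward equations are a contraction in the norm $\max_j|x_j|/r_j$. So they have a unique solution, and (1) follows from the implicit function theorem.

After rescaling by $c$, consider derivatives in hidden arguments. For hidden $i$, the first derivatives of $g_i$ are at most $\Lambda_{ij}$, and the second and third are at most $B/c$. For outputs, all three are at most $B/c$. Consequently, $|\delta_j|\le2ABR/c$ for hidden $j$.

**Claim 1:** For hidden $i,j$ and outputs $o$, the following is a budget:

$$
\kappa_j=\frac{4Ar_j}{s_j},\qquad \omega_{ij}=\frac{4Ar_j}{\Lambda^+_{ij}s_i},\qquad \omega_{oj}=16Ar_j,\qquad K=2 .
$$

Since $j$ has at most two parents,

$$
\sum_{i\in P(j)}\frac1{\omega_{ij}}\le\frac{(s_j-1)+\frac12}{4Ar_j}\le\Big(1-\frac1{4A}\Big)\frac1{\kappa_j}.
$$

For hidden $i$, we have $\sum_j\omega_{ij}(\partial_jg_i)^2\le4A(r_i-1)/s_i\le\kappa_i-2$, so $\nu_i\ge1$. For outputs, $\nu_o^2\in[\frac12,1]$ once $c$ is large. This proves the claim.

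By Cauchy–Schwarz, the displayed inequality also gives $M_j\succeq\operatorname{diag}(\omega_{ij})/(4A)$, where $\omega_{ij}>\kappa_j\ge2$. So all coefficients of $p$ and $d$ are at most $C$. For large $c$, all $|d^*_{ij}|$ and $|n^*_i|$ are less than $R$. Theorem 2 thus provides a stationary point $x^*$ with the required energy and update. Put $\Delta=x-x^*$.

**Claim 2:** There is a polynomially bounded $Q\ge1$ such that, for all $x$,

$$
\frac{|\Delta|}{2Q^2}\le|\nabla F(x)|\le3Q^2|\Delta| .
$$

The Jacobian of the errors at the free vertices is a square matrix $J(x)-I$. The rows of $J$ at silent vertices vanish. For hidden $i$ and $j$, (5) gives $|J_{ij}|\le\Lambda_{ij}+C/c\le\Lambda^+_{ij}$. The remaining entries are at most $C$.

For any matrix $J$ with these bounds, block inversion shows that $I-J$ and its inverse have operator norm at most a polynomial $Q$, independent of $c$. This applies both to $J(x)$ and to its average $\bar J$ on the segment from $x^*$ to $x$.

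Each output error is $n_o-y_o$ plus a function whose first and second derivatives are at most $C/c$, and it is at most $R$ at $x^*$. Each hidden error has second derivatives at most $C$, and it is at most $C/c$ at $x^*$. Lemma 7 therefore gives

$$
\nabla F(x)=\big[(I-J(x))^\top(I-\bar J)+\Pi\big]\Delta+\rho,\qquad|\rho|\le(C/c)\,|\Delta|,
$$

where $\Pi$ projects onto the coordinates $n_o$. The rows and columns of $J$ at these coordinates vanish. So the bracket is block diagonal: it equals $2I$ on the $n_o$, and has singular values in $[Q^{-2},Q^2]$ on the rest. Choosing $c$ with $C/c\le1/(2Q^2)$ proves the claim.

By Claim 2, $x^*$ is the only stationary point. Since $|(I-\bar J)\Delta|\ge|\Delta|/Q$, the energy is coercive, so $x^*$ is its global minimum. Put $V=F-F(x^*)$. Integrating the upper bound gives $V\le2Q^2|\Delta|^2$, and the lower bound then gives $|\nabla F|^2\ge V/(8Q^6)$. Along the flow, away from $x^*$,

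$$
V(t)\le V(0)\,e^{-t/(8Q^6)},\qquad \frac{d}{dt}\sqrt V\le-\frac{|\dot x|}{6Q^3}.
$$

Hence, $x(t)\to x^*$, and

$$
|x(t)-x^*|\le6Q^3\sqrt{V(t)}\le9Q^4e^{-t/(16Q^6)}|x(0)-x^*| .
$$

Take $T=16Q^6$. ∎

## D Proofs of the Impossibility Results

**Proof of Theorem 1.** When $y=\mathcal G(z)$, the forward pass has zero energy and the positive definite Hessian $\varepsilon'^\top\varepsilon'$. By the implicit function theorem, it continues to a unique $C^1$ branch of nearby equilibria. Let $F^*(z,y)$ be the energy on this branch. By stationarity, the IL update is $-\alpha\nabla_zF^*$.

For an internal vertex $v$, let $\sigma_v(z)$ be the sum, over all paths from $v$ to the output $o$, of the products of forward derivatives along the path, with $\sigma_o=1$. Put $\Sigma(z)=\sum_v\sigma_v(z)^2$.

**Claim 1:** $F^*(z,y)/(\mathcal G(z)-y)^2\to1/(2\Sigma(z))$ as $y\to\mathcal G(z)$.

Stationarity in (2) gives $\varepsilon_v=(\sigma_v+o(1))\,\varepsilon_o$, so $2F^*=(\Sigma+o(1))\,\varepsilon_o^2$. Expanding the equations $x_v=\mu_v-\varepsilon_v$ around the forward pass gives

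$$
\mathcal G(z)-y=\sum_v\sigma_v\varepsilon_v+O(|\varepsilon|^2)=(\Sigma+o(1))\,\varepsilon_o .
$$

The claim follows.

**Claim 2:** Along the line $z(h)$ that replaces $(\theta,b)$ by $(\theta+h,\ b-hf(a_j))$, the function $\mathcal G$ is constant, and $\Sigma$ is a nonconstant polynomial in $h$.

Let $i$ be the vertex in the statement. No internal forward value changes along the line. The only derivative between internal vertices that changes is $\partial_jg_i$, which increases by $hf'(a_j)\,\partial_1\psi$. A path uses this edge at most once, so every $\sigma_v$ is affine in $h$. The slope of $\sigma_j$ is

$$
f'(a_j)\,\sigma_i\,\partial_1\psi=f'(a_j)\,\partial\mathcal G/\partial b\ne0 .
$$

So $\Sigma$ is a quadratic with positive leading coefficient.

Now suppose that the IL update were a scalar multiple of the BP update throughout a neighbourhood. The BP update is orthogonal to the line, so $F^*(z(h),y)$ would be constant for small $h$, for each $y$ near $\mathcal G(z)$. By Claim 1, so would $\Sigma(z(h))$. This contradicts Claim 2. ∎

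**Proof of Theorem 6.** For fixed value nodes, $F$ is quadratic in $b$, and

$$
F(b_0+h,x)+F(b_0-h,x)=2F(b_0,x)+\beta^2h^2 .
$$

Write $F^*=\inf_xF$. Bounding the left side from below and taking the infimum on the right gives

$$
F^*(b_0+h)+F^*(b_0-h)-2F^*(b_0)\le\beta^2h^2 .
$$

For small $h$, the same second difference of $E$ is therefore at most $K\beta^2h^2$, for both targets. Put $U_\pm=\mathcal G(b_0\pm h)-\mathcal G(b_0)$. This second difference equals

$$
(\mathcal G(b_0)-y)(U_++U_-)+\tfrac12(U_+^2+U_-^2).
$$

Choosing the target that makes the first term nonnegative yields

$$
R\,|U_++U_-|+\tfrac12(U_+^2+U_-^2)\le K\beta^2h^2 .
$$

This proves the first assertion. Dividing by $h^2$ and letting $h\to0$ proves the second. ∎
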